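# Testing of Samplers using Interval Conditioning and One More Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional samples make it possible to check a sampler over a huge domain. If arbitrary sets may be used as conditions, the distance to a known target can be estimated at a cost independent of the domain size $n$, and the distance between two unknown distributions at a cost of order $\log\log n$. Interval conditions are much easier to implement, but they require $\Omega(\log n/\log\log n)$ queries.

We show that one additional point closes this gap. Conditioning only on an interval together with a point, we estimate the total variation distance to any known distribution over $\mathbb Z$ within $\varepsilon$ using $\widetilde O(\varepsilon^{-2})$ queries. For two unknown distributions over $[n]$, we use $\widetilde O(\varepsilon^{-2}\log\log n)$ queries. No smoothness is assumed, and both bounds improve on the best published bounds for arbitrary conditioning. Our algorithm never estimates a probability mass. We prove that doing so would cost nearly $\varepsilon^{-2}\log^2 n$ queries, even with unions of any constant number of intervals.

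## 1 Introduction

Simulation, inference and randomized testing all depend on programs that are supposed to draw from a specified distribution. Checking such a program from its ordinary outputs takes a number of runs polynomial in the domain size. The *conditional sampling* model [CFGM16, CRS15] avoids this cost by letting the tester restrict the output to a set of its choice. Beginning with [CM19], it has led to testers for actual sampler programs.

The strongest results in this model use unrestricted sets. Narayanan [Nar20] estimates the total variation distance to a known distribution with $\widetilde O(\varepsilon^{-4})$ queries. Adar, Fischer and Levi [AFL25] handle two unknown distributions over $[n]$ with $\widetilde O(\varepsilon^{-2}\log\log n+\varepsilon^{-7})$ queries. The first algorithm conditions on groups of elements selected by their target probabilities, and the second on large random subsets of the domain. A sampler program need not support either kind of condition.

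Simpler conditions have so far been more expensive. With pairs, identity testing needs $\Omega(\sqrt{\log n/\log\log n})$ queries. With intervals, even uniformity testing needs $\Omega(\log n/\log\log n)$ queries [CRS15], and this is nearly tight [AFL24].

Bhattacharyya, Chakraborty, Pote, Sarkar and Sen [BCPSS25] recently implemented interval conditioning for *inverse transform samplers*, which include the usual geometric, binomial and Poisson generators. Their testers work over $\mathbb Z$ and estimate probability masses by the Tootsie Pop Algorithm. The cost of examining a point of mass $w$ is proportional to $\log^2(1/w)$ and to a smoothness parameter called the *tilt*.

Two questions arise. *Is there a form of conditioning that is as easy to implement as intervals, yet as efficient as arbitrary sets? Is it necessary to estimate probability masses in order to compare two samplers?*

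We answer the first question positively and the second negatively. It suffices to condition on sets $I\cup\{x\}$, where $I$ is an interval and $x$ is a point.

| Conditioning sets | Known target | Two unknown distributions |
|---|---|---|
| Intervals [CRS15] | $\Omega(\log n/\log\log n)$ | same lower bound |
| Pairs [CRS15] | $\Omega(\sqrt{\log n/\log\log n})$ | same lower bound |
| Arbitrary sets [Nar20, AFL25] | $\widetilde O(\varepsilon^{-4})$ | $\widetilde O(\varepsilon^{-2}\log\log n+\varepsilon^{-7})$ |
| **An interval and a point (this paper)** | $\widetilde O(\varepsilon^{-2})$ | $\widetilde O(\varepsilon^{-2}\log\log n)$ |

*Table 1: Queries for estimating total variation distance within $\varepsilon$.*

**Organization.** Section 2 fixes the model and Section 3 states our results. Section 4 constructs a random partition of the domain, which the algorithms of Section 5 use. Section 6 implements the oracle. The remaining proofs follow the references, in the supplementary material.

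## 2 Preliminaries

We write $[a,b]=\{a,\dots,b\}$, which is empty if $b<a$, and $[n]=[1,n]$ with $n\ge2$. Logarithms are to base two unless written $\ln$. The notation $\widetilde O$ hides powers of $\log(1/\varepsilon)$ only. For distributions $P,Q$ over $\mathbb Z$, let $M(y)=\min(P(y),Q(y))$. Then

$$1-d_{TV}(P,Q)=\sum_y M(y)=\mathop{\mathbb E}_{x\sim Q}\min\left(1,\frac{P(x)}{Q(x)}\right).\tag{1}$$

**Access to Distributions.** A known distribution is given explicitly, and working with it costs no queries. An unknown distribution is available only through the following oracle.

**Definition (Interval Conditioning with a Point).** The oracle $\mathsf{ICOND}^+(P)$ receives an interval $I\subseteq\mathbb Z$ and a point $x$. It returns a fresh sample from $P_{|I\cup\{x\}}$.

Taking $x\in I$ gives the usual interval oracle $\mathsf{ICOND}$, and taking $I=\mathbb Z$ gives an ordinary sample. Our algorithms are correct whatever the oracle returns on a set of mass zero. Our lower bound holds even if it reports such sets by returning $\bot$.

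### 2.1 Tootsie Pop Algorithm

Given a nested family of sets, the Tootsie Pop Algorithm (TPA) [HS10] samples from the current set, shrinks the set until the sample is on its boundary, and repeats. For a continuous distribution, the number of steps before reaching an inner set is Poisson with mean equal to the natural logarithm of the mass ratio. We use the shrinking step, which we call a *pop*, only for searching. We analyse it directly for discrete distributions.

### 2.2 Inverse Transform Samplers

An inverse transform sampler draws a real seed $U$ uniformly between $0$ and $1$ and computes an integer $f(U)$, where $f$ is nondecreasing. It outputs $f(U)$ with some probability $\alpha(U)$ and otherwise starts again. Its output distribution satisfies

$$P(S)\ \propto\ \int_{f^{-1}(S)}\alpha(u)\,du.\tag{2}$$

## 3 Our Contributions

Our main result is the distance estimator $\mathsf{DistEst}$. Think of $P$ as the sampler under test and of $Q$ as a reference.

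**Theorem 1.** *Let $P$ be a distribution over $\mathbb Z$, let $Q$ be a distribution over $[n]$, and let $\varepsilon,\delta\in(0,1/2)$. Given $\mathsf{ICOND}^+$ access to both, one can estimate $d_{TV}(P,Q)$ within $\varepsilon$, with probability at least $1-\delta$, using*

$$O\!\left(\frac{\log^3(1/\varepsilon)}{\varepsilon^2}\log\frac1\delta\right)\ \text{queries to }P$$

*and*

$$O\!\left(\frac{\log^3(1/\varepsilon)}{\varepsilon^2}\Big(\log\log n+\log\frac1\varepsilon\Big)\log\frac1\delta\right)\ \text{queries to }Q.$$

Only the queries to the reference depend on the domain. This has the following consequences for infinite domains.

**Corollary 2.** *Let $P$ and $Q$ be arbitrary distributions over $\mathbb Z$.*

1. *If $Q$ is known, then $O(\varepsilon^{-2}\log^3(1/\varepsilon)\log(1/\delta))$ queries to $\mathsf{ICOND}^+(P)$ suffice for the guarantee of Theorem 1.*
2. *If both are unknown, then Theorem 1 holds with $n=\max(2,|W|)$, where $W$ is the smallest interval containing $\lceil(4/\varepsilon)\ln(4/\delta)\rceil$ initial samples from $Q$.*

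A tolerant tester for $d_{TV}\le\varepsilon_1$ against $d_{TV}\ge\varepsilon_2$ follows by taking $\varepsilon=(\varepsilon_2-\varepsilon_1)/3$.

Even with arbitrary sets, a known target requires $\Omega(\varepsilon^{-2})$ queries [CRS15], and two unknown distributions require $\log\log n/\mathrm{poly}(\log\log\log n)$ queries at constant accuracy [CCK24]. Thus, in each parameter separately, no family of conditioning sets does substantially better than an interval and a point.

The estimators of [BCPSS25] and [AFL25] both proceed by estimating individual masses. With arbitrary sets, estimating the mass of a sampled point takes $O(\log\log n)$ queries at constant accuracy [AFL25]. Our second result shows that this approach cannot give Theorem 1.

**Theorem 3.** *Let $n$ be sufficiently large, $k\ge1$, and $n^{-1/100}\le\varepsilon\le1/10$. Suppose an algorithm conditions only on unions of at most $k$ intervals. Suppose also that, whenever $P$ is uniform on a nonempty subset of $[n]$, it estimates the common mass of the support points within a factor $1\pm\varepsilon$ with probability at least $2/3$. Then its worst-case number of queries is*

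$$\Omega\!\left(\frac{\log^2 n}{k\,\varepsilon^2\log^2(\varepsilon^{-1}\log n)}\right).$$

The case $k=2$ covers $\mathsf{ICOND}^+$. For this oracle, comparing two entire distributions is therefore exponentially easier than estimating one mass.

The case $k=1$ improves the $\widetilde\Omega(\log n)$ interval bound of [AFL25]. A quadratic bound was known for the weaker prefix oracle [Ada25]. Uniform distributions on subsets have tilt at most one, so the TPA-based mass estimator of [BCPSS25] is nearly optimal on this class.

**Technical Novelty.** Comparing a point with a set of similar mass is an established idea [CRS15, FJOPS15, Nar20, AFL25]. Here the set must be an interval, the masses are unknown, and Theorem 3 prevents us from learning them. We use three ingredients.

1. *An exact search.* A binary search using one sample per step selects a set from a nested chain with an exactly prescribed law. No comparison is repeated to reduce noise.
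2. *A locally generated partition.* Two searches and one further query produce an interval around a given point $y$. The probability of producing a particular interval is the same for all $y$ inside it.
3. *A likelihood ratio coin.* Comparing $x$ with this interval under both distributions gives a coin whose odds are exactly $P(x):Q(x)$. All unknown normalizing constants cancel.

These ingredients draw on several earlier ideas. The first is inspired by the exponential races of A\* sampling [MTM14] and by searching over scales in predecessor data structures [Wil83]. The symmetry in the second is analogous to that required in slice sampling [Nea03]. The cancellation in the third is the one behind Bennett's acceptance ratio method [Ben76]. We average the coins by multilevel Monte Carlo [Gil08], which [PTXZ26] used to estimate distances between autoregressive models.

## 4 Simulating a Random Partition from $\mathsf{ICOND}^+$

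Fix $x$ with $Q(x)>0$. Imagine sampling from $Q$ until $x$ appears, and cutting the line at every point seen. This creates $O(1/Q(x))$ gaps in expectation. A set $A\not\ni x$ contains no cut with probability $Q(x)/Q(A\cup\{x\})$. We generate a variant of one such gap without generating the others.

### 4.1 The Search: $\mathsf{Grow}$

Let $S_0\subset\dots\subset S_m$ be permitted conditioning sets. Write $\mu_j=Q(S_j)$ and assume $\mu_0>0$.

> **Algorithm 1: $\mathsf{Grow}(S_0,\dots,S_m)$**
>
> 1. Set $l\gets0$ and $h\gets m$.
> 2. While $l<h$:
>    - If $[l+1,h]$ contains any of $1,2,4,8,\dots$, let $k$ be a median of the powers of two it contains. Otherwise let $k=h$, and call this step a *pop*.
>    - Draw $z\sim Q_{|S_k}$, and let $i$ be the least index with $z\in S_i$.
>    - If $i\le l$, set $l\gets k$. Otherwise set $h\gets i-1$.
> 3. Return $l$.

**Lemma 4 (Correctness of $\mathsf{Grow}$).** *Let $J$ be the output and $\tau$ the number of pops.*

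- *(a) $\Pr[J\ge j]=\mu_0/\mu_j$ for $0\le j\le m$.*
- *(b) If $m\ge1$, at most $1+\log(1+\log m)$ steps are not pops.*
- *(c) $\mathbb E[2^\tau\mid J=j]\le4\mu_{\min(2j,m)}/\mu_0$ for every possible output $j$.*

### 4.2 The Partition: $\mathsf{Cell}$

> **Algorithm 2: $\mathsf{Cell}(x,y)$**
>
> 1. If $y\notin[n]$, return $\bot$. If $y=x$, return $\{x\}$. Otherwise let $[u,v]$ be whichever of $[1,x-1]$ and $[x+1,n]$ contains $y$.
> 2. Run $\mathsf{Grow}$ on the sets $\{x\}\cup[y,y+j-1]$, $0\le j\le v-y+1$, obtaining $J$. If $J=0$, return $\bot$. Set $b\gets y+J-1$.
> 3. Run $\mathsf{Grow}$ on the sets $\{x\}\cup[y-j,b]$, $0\le j\le y-u$, obtaining $J'$. Set $a\gets y-J'$.
> 4. If $b<v$, draw $z\sim Q_{|\{x\}\cup[a,b+1]}$, and return $\bot$ if $z\in[a,y-1]$.
> 5. Return $[a,b]$.

Every returned interval contains $y$, and it excludes $x$ unless it equals $\{x\}$. The purpose of Step 4 is to remove the dependence on the starting point.

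**Lemma 5 (Correctness of $\mathsf{Cell}$).** *There are weights $\pi(I)\ge0$ on the nonempty intervals $I\subseteq[n]$, depending only on $Q$ and $x$, with the following properties.*

- *(a) For every $y\in I$, $\mathsf{Cell}(x,y)$ returns $I$ with probability $\pi(I)$. In particular, $\sum_{I\ni y}\pi(I)\le1$.*
- *(b) $\sum_I\pi(I)\le4/Q(x)$.*
- *(c) If $y\in[n]$ and $Q(y)\le Q(x)$, then with probability at least $1/16$, $\mathsf{Cell}(x,y)$ returns an interval $I$ with $Q(I)\le7Q(x)$.*

## 5 Our Algorithms

### 5.1 Likelihood Ratio Coin: $\mathsf{Probe}$

Given $x$ with $Q(x)>0$, the next subroutine returns one of the labels $P,Q$, or the symbol $\bot$.

> **Algorithm 3: $\mathsf{Probe}(x)$**
>
> 1. Choose a label $D\in\{P,Q\}$ uniformly, and draw $y\sim D$.
> 2. Set $I\gets\mathsf{Cell}(x,y)$. If $I=\bot$, return $\bot$.
> 3. If $I=\{x\}$, return $D$ with probability $1/3$, and $\bot$ otherwise.
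> 4. In successive *rounds*, draw $z_P\sim P_{|I\cup\{x\}}$ and $z_Q\sim Q_{|I\cup\{x\}}$. Stop at the first round in which they are not both $x$.
> 5. If $z_D=x$, return $D$. Otherwise return $\bot$.

Define

$$U(x)=\sum_{y:\,Q(y)\le Q(x)}M(y).$$

**Lemma 6 (Correctness of $\mathsf{Probe}$).**

- *(a) If $P(x)>0$, there is a number $G(x)$ such that $\mathsf{Probe}(x)$ returns $P$ with probability $P(x)G(x)$ and $Q$ with probability $Q(x)G(x)$. If $P(x)=0$, it never returns $P$.*
- *(b) If $P(x)>0$, it returns a label with probability $\kappa(x)\ge U(x)/288$.*
- *(c) For $x\sim Q$, the expected number of rounds is at most $5$.*
- *(d) For $x\sim Q$, the probability that it returns a label after some call to $\mathsf{Grow}$ has made more than $t$ pops is at most $160\cdot2^{-t}\log n$.*

Some searches are long, especially when $y\sim P$ lands where $Q$ has little mass. Part (d) says that long searches rarely produce a label, so we can abandon them.

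### 5.2 Our Distance Estimator: $\mathsf{DistEst}$

Run $\mathsf{Probe}(x)$ independently $s$ times, and let $N_P,N_Q$ count the two labels. Define

$$\phi_s=\frac{N_P}{\max(N_P,N_Q,1)},\qquad \phi(x)=\min\left(1,\frac{P(x)}{Q(x)}\right).$$

**Lemma 7.** *For $x\sim Q$, we have $\mathbb E(\phi_s-\phi(x))^2\le C_0(1+\ln s)/s$, where $C_0=9216$.*

Let $L$ be the least positive integer with $C_0(L+1)2^{-L}\le\varepsilon^2/4$, and put

$$m_\ell=\left\lceil\frac{240\,C_0(L+1)^2}{2^\ell\varepsilon^2}\right\rceil,\qquad T=\sum_{\ell=0}^L2^\ell m_\ell,\qquad t=\lceil\log(1600\,T\log n)\rceil.$$

> **Algorithm 4: $\mathsf{DistEst}(P,Q,\varepsilon)$**
>
> 1. For each $\ell=0,\dots,L$, repeat the following $m_\ell$ times independently.
>    - Draw $x\sim Q$ and run $\mathsf{Probe}(x)$ $2^\ell$ times.
>    - If $\ell=0$, record $\Delta_0=\phi_1$. Otherwise record $\Delta_\ell=\phi_{2^\ell}-\phi_{2^{\ell-1}}$, computing the second term from the first half of the probes.
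> 2. Return $1-\sum_\ell\overline\Delta_\ell$, where $\overline\Delta_\ell$ is the average recorded at level $\ell$.
>
> *Cutoffs.* If a call to $\mathsf{Grow}$ needs more than $t$ pops, its probe returns $\bot$. If the total number of rounds would exceed $50T$, stop and return $0$.

## 6 Testing Inverse Transform Samplers

The implementation of $\mathsf{ICOND}$ in [BCPSS25] restricts the seed to the preimage of an interval. The additional point requires one more preimage of the same kind.

**Claim 8 ($\mathsf{ICOND}^+$ Implementation).** *Suppose $P(I\cup\{x\})>0$. If an inverse transform sampler draws each seed uniformly from $f^{-1}(I)\cup f^{-1}(x)$, a union of at most two real intervals, then its output has distribution $P_{|I\cup\{x\}}$.*

*Proof.* The preimages are intervals because $f$ is monotone. The modified sampler outputs $z\in I\cup\{x\}$ with probability proportional to $\int_{f^{-1}(z)}\alpha$. By (2), this is proportional to $P(z)$. ∎

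By Corollary 2, every such sampler can be tested against every known target with $\widetilde O(\varepsilon^{-2})$ conditional runs.

The oracle also suits samplers over $N$-bit strings that support conditioning on Boolean constraints. In lexicographic order, membership in $I\cup\{x\}$ is a formula of size $O(N)$. Theorem 1 compares two such samplers with $\widetilde O(\varepsilon^{-2}\log N)$ queries.

## 7 Conclusion

For estimating distances, an interval and a point are nearly as powerful as arbitrary conditioning sets. Against a known target, the query cost depends on neither the domain, the entropy nor the tilt. For estimating masses, the additional point gives almost no advantage over an interval alone.

**Limitations of our work.** The results are theoretical, and we have not optimized the constants or the powers of $\log(1/\varepsilon)$. They count oracle calls and assume that the conditioned sampler is consistent with the original one. The effect of finite-precision seeds on that assumption is not analysed here.

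---

# Supplementary Material

**Organization.** Appendix A analyses the three subroutines. Appendix B proves Theorem 1 and Corollary 2. Appendix C proves Theorem 3.

## A Correctness Proofs of Subroutines

### A.1 Correctness of $\mathsf{Grow}$

*Proof of Lemma 4.* **(a)** We show by induction on $h-l$ that, starting from state $(l,h)$, the output lies in $[l,h]$ and satisfies $\Pr[J\ge j]=\mu_l/\mu_j$ for $l\le j\le h$. This is clear when $l=h$ or $j=l$.

Suppose the next query is $S_k$ and $l<j\le k$. The event $J\ge j$ is certain if $i\le l$, and impossible if $l<i\le j$. By induction, it has probability $\mu_l/\mu_j$ if $i>j$. Hence

$$\Pr[J\ge j]=\frac{\mu_l}{\mu_k}+\frac{\mu_k-\mu_j}{\mu_k}\cdot\frac{\mu_l}{\mu_j}=\frac{\mu_l}{\mu_j}.$$

For $j>k$, the event requires $i\le l$, and its probability is $(\mu_l/\mu_k)(\mu_k/\mu_j)=\mu_l/\mu_j$.

**(b)** Initially $[l+1,h]$ contains at most $1+\log m$ powers of two. Each step that is not a pop at least halves their number.

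**(c)** The bound is trivial on runs with no pops. Otherwise condition on the state $(l,h)$ at the first pop. No power of two lies in $[l+1,h]$, so $l\ge1$ and $h<2l\le2j$. All remaining steps are pops, and each either ends the search or decreases the upper index.

If $j=h$, then $\tau=1$. If $j<h$, let $V\subseteq[j+1,h-1]$ be the set of intermediate values taken by the upper index. Then $\tau\le|V|+2$.

The upper index moves from $k$ to $k'$ with probability $(\mu_{k'+1}-\mu_{k'})/\mu_k$. On reaching $j$, the search ends there with probability $\mu_l/\mu_j$. The probability of output $j$ with a given set $V$ is therefore

$$\frac{\mu_l}{\mu_j}\cdot\frac{\mu_{j+1}-\mu_j}{\mu_h}\prod_{k\in V}\frac{\mu_{k+1}-\mu_k}{\mu_k}.$$

Thus, conditional on $J=j$, the indices $k\in[j+1,h-1]$ belong to $V$ independently, with probabilities $1-\mu_k/\mu_{k+1}$. Since $2-w\le1/w$ for $w>0$,

$$\mathbb E[2^\tau\mid J=j,\,l,\,h]\le4\prod_{k=j+1}^{h-1}\left(2-\frac{\mu_k}{\mu_{k+1}}\right)\le\frac{4\mu_h}{\mu_{j+1}}\le\frac{4\mu_{\min(2j,m)}}{\mu_0}.\qquad∎$$

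Applying (a) to the least index $j$ with $\mu_j>\lambda\mu_0$, if there is one, gives

$$\Pr[\mu_J>\lambda\mu_0]\le1/\lambda\qquad(\lambda\ge1).\tag{3}$$

### A.2 Correctness of $\mathsf{Cell}$

Write $q(A)=Q(A)/Q(x)$ and $F(a,b)=1/(1+q([a,b]))$.

*Proof of Lemma 5.* **(a)** Set $\pi(\{x\})=1$, and give weight zero to the other intervals containing $x$. Now let $u\le a\le y\le b\le v$. Define

$$\Gamma(a,b)=\begin{cases}F(a,b)-F(a-1,b)&a>u,\\ F(a,b)&a=u.\end{cases}$$

By Lemma 4(a), given $b$, Step 3 selects $a$ with probability $\Gamma(a,b)/F(y,b)$.

If $b=v$, Step 2 selects $b$ with probability $F(y,b)$. The probability of returning $[a,b]$ is then $\Gamma(a,b)$.

If $b<v$, Step 2 selects $b$ with probability

$$F(y,b)-F(y,b+1)=q(b+1)F(y,b)F(y,b+1).\tag{4}$$

Step 4 is passed with probability $F(a,b+1)/F(y,b+1)$. The product of the three probabilities is $q(b+1)\Gamma(a,b)F(a,b+1)$.

In both cases the result does not depend on $y$, and we take it as $\pi([a,b])$.

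**(b)** Fix $b\ne x$ and apply (a) with $y=b$. The sum $\sum_a\pi([a,b])$ is the probability that $\mathsf{Cell}(x,b)$ returns an interval with right endpoint $b$. By (4), this is at most $q(b+1)$ unless $b\in\{x-1,n\}$, in which case it is at most one. Including $\{x\}$, the total is at most $1/Q(x)+3\le4/Q(x)$.

**(c)** The case $y=x$ is immediate. Otherwise $\Pr[J\ge1]=F(y,y)\ge1/2$. By (3) with $\lambda=4$, with probability at least $1/4$ we have both $J\ge1$ and $1+q([y,b])\le4$.

Given this, (3) with $\lambda=2$ shows that $q([a,y-1])\le1+q([y,b])$ with probability at least $1/2$. In that event $q([a,b])\le7$, and Step 4 is passed with probability at least $1/2$. ∎

To bound the number of pops, we need one more fact. For $I=[a,b]$, let $I^*=[a-|I|,\,b+|I|]$.

**Claim 9.** $\sum_I\pi(I)Q(I^*)\le8(1+\log n)$.

*Proof.* Fix a point $w$ and an integer $0\le i\le\log n$. Consider the intervals $I$ with $w\in I^*$ and $2^i\le|I|<2^{i+1}$. They all lie in a window of at most $2^{i+3}$ points centred at $w$.

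By Lemma 5(a), each point of the window is covered with total weight at most one. Hence $\sum\pi(I)|I|\le2^{i+3}$ over these intervals, and their total weight is at most $8$. Sum over $i$ and average over $w\sim Q$. ∎

### A.3 Correctness of $\mathsf{Probe}$

*Proof of Lemma 6.* By Lemma 5(a),

$$\Pr[\text{the label }D\text{ and the interval }I\text{ are chosen}]=\tfrac12\,\pi(I)D(I).\tag{5}$$

**(a)** Suppose $P(x)>0$, and abbreviate $p=P(I)/P(x)$ and $q=Q(I)/Q(x)$. For $I\ne\{x\}$, consider the three outcomes that end Step 4: only $z_P$ equals $x$, only $z_Q$ equals $x$, and neither equals $x$. Their probabilities are in the ratio $q:p:pq$.

Given $D$ and $I$, a label is therefore returned with probability $q/(p+q+pq)$ if $D=P$, and $p/(p+q+pq)$ if $D=Q$. By Step 3, these formulas also hold for $I=\{x\}$, where $p=q=1$. Summing with (5) proves the assertion with

$$G(x)=\frac12\sum_I\pi(I)\frac{pq}{p+q+pq},$$

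where terms with $p=q=0$ are zero.

If $P(x)=0$ and $D=P$, then $y\ne x$ and $P(I)\ge P(y)>0$. Hence $z_P\ne x$, and the label $P$ is never returned.

**(b)** If $q\le7$, then $p+q+pq\le9\max(p,q)$. Consequently,

$$(P(x)+Q(x))\frac{pq}{p+q+pq}\ \ge\ \frac{\min(P(I),Q(I))}{9}\ \ge\ \frac19\sum_{y\in I}M(y).$$

Using Lemma 5(a) and (c),

$$\kappa(x)=(P(x)+Q(x))G(x)\ \ge\ \frac1{18}\sum_yM(y)\sum_{\substack{I\ni y\\ q(I)\le7}}\pi(I)\ \ge\ \frac{U(x)}{288}.$$

**(c)** The chosen interval has $D(I)>0$. Step 4 ends no later than the first round with $z_D\ne x$, which takes $1+D(x)/D(I)$ rounds in expectation. This holds whatever the other oracle returns. By (5) and Lemma 5(b), the expected number of rounds is at most

$$1+\frac{P(x)+Q(x)}2\sum_I\pi(I)\ \le\ 3+2\frac{P(x)}{Q(x)}.$$

Since $\mathbb E_{x\sim Q}[P(x)/Q(x)]\le1$, the assertion follows.

**(d)** Condition on $y$ and on the returned interval $I\ne\{x\}$. This fixes the outputs of the two calls to $\mathsf{Grow}$ and imposes no further condition on their runs. Both outputs are at most $|I|$. In either call, the set $S_{\min(2j,m)}$ of Lemma 4(c) is thus contained in $\{x\}\cup I^*$, while $\mu_0\ge Q(x)$. By Markov's inequality, some call makes more than $t$ pops with probability at most $8\cdot2^{-t}(1+q(I^*))$.

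A label is returned only if $z_D=x$ in the first round. This has probability at most $D(x)/D(I)$, independently of the searches. By (5), Lemma 5(b) and Claim 9, the probability in question for a fixed $x$ is at most

$$4\cdot2^{-t}\,\frac{P(x)+Q(x)}{Q(x)}\sum_I\pi(I)\big(Q(x)+Q(I^*)\big)\ \le\ 4\cdot2^{-t}\left(1+\frac{P(x)}{Q(x)}\right)(12+8\log n).$$

Averaging over $x\sim Q$ gives at most $160\cdot2^{-t}\log n$. ∎

## B Proof of our main result: Theorem 1

### B.1 Error of the Empirical Ratio

*Proof of Lemma 7.* If $P(x)=0$, then $\phi_s=\phi(x)=0$ by Lemma 6(a). Otherwise let $\theta=P(x)/(P(x)+Q(x))$ and $g(w)=w/\max(w,1-w)$. The function $g$ is $4$-Lipschitz on the unit interval, and $\theta\le g(\theta)=\phi(x)$.

The count $R=N_P+N_Q$ is binomial with parameters $s$ and $\kappa(x)$. Given $R=r\ge1$, the count $N_P$ is binomial with parameters $r$ and $\theta$, and $\phi_s=g(N_P/r)$. The conditional mean squared error is thus at most

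$$\frac{16\theta}{r}\le\frac{32\phi(x)}{r+1}.$$

The right side also bounds the squared error $\phi(x)^2$ when $r=0$.

For a binomial variable, $\mathbb E\frac1{R+1}=\frac{1-(1-\kappa)^{s+1}}{(s+1)\kappa}\le\min(1,\frac1{s\kappa})$. Since $Q(x)\phi(x)=M(x)$, Lemma 6(b) gives

$$\mathbb E(\phi_s-\phi(x))^2\le32\cdot288\sum_{x:\,M(x)>0}M(x)\min\left(1,\frac1{sU(x)}\right).$$

List the points in nondecreasing order of $Q$-mass. Then $U(x)$ is at least the total $M$-mass of the points up to and including $x$. The last sum is therefore at most

$$\int_0^1\min\left(1,\frac1{sw}\right)dw=\frac{1+\ln s}{s}.\qquad∎$$

### B.2 Analysis of $\mathsf{DistEst}$

*Proof of Theorem 1.*

**Accuracy without the cutoffs.** The expectations of the $\Delta_\ell$ telescope to $\mathbb E\phi_{2^L}$. By (1), Lemma 7 and the choice of $L$, this is within $\varepsilon/2$ of $1-d_{TV}(P,Q)$.

For $\ell\ge1$, Lemma 7 also gives

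$$\mathbb E\Delta_\ell^2\le2\,\mathbb E(\phi_{2^\ell}-\phi)^2+2\,\mathbb E(\phi_{2^{\ell-1}}-\phi)^2\le6C_0(L+1)2^{-\ell}.$$

The final bound holds for $\ell=0$ too. The recorded values are independent, so the output has variance at most

$$\sum_{\ell=0}^L\frac{6C_0(L+1)2^{-\ell}}{m_\ell}\le\frac{\varepsilon^2}{40}.$$

By Chebyshev's inequality, its error exceeds $\varepsilon$ with probability at most $1/10$.

**Effect of the cutoffs.** Couple the runs with and without cutoffs, probe by probe. There are $T$ probes, and the input of each has marginal distribution $Q$.

The cutoff on pops changes an outcome only in the event of Lemma 6(d). By a union bound, this happens with probability at most $160\,T2^{-t}\log n\le1/10$. By Lemma 6(c) and Markov's inequality, the cutoff on rounds is reached with probability at most $1/10$. Thus $\mathsf{DistEst}$ succeeds with probability at least $7/10$.

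**Query complexity.** We have $L=O(\log(1/\varepsilon))$, and minimality of $L$ gives $2^L=O(L/\varepsilon^2)$. Hence $T=O(\varepsilon^{-2}\log^3(1/\varepsilon))$.

The distribution $P$ is queried only in Steps 1 and 4 of $\mathsf{Probe}$, at most $51T$ times in total. By Lemma 4(b), the number of queries to $Q$ is

$$O\big(T(t+\log\log n)\big)=O\big(T(\log\log n+\log(1/\varepsilon))\big).$$

Taking the median of $O(\log(1/\delta))$ independent runs completes the proof. ∎

*Proof of Corollary 2.* If $W$ is a finite interval with $Q(W)\ge1-\varepsilon/2$, then $d_{TV}(Q,Q_{|W})\le\varepsilon/2$. After translating the domain, it suffices to apply Theorem 1 to $P$ and $Q_{|W}$ with parameters $\varepsilon/2$ and $\delta/2$.

If $Q$ is known, we choose such a $W$ and answer the queries to $Q_{|W}$ ourselves.

If $Q$ is unknown, let $W$ be spanned by $r=\lceil(4/\varepsilon)\ln(4/\delta)\rceil$ samples. The mass to the left of $W$ exceeds $\varepsilon/4$ with probability at most $(1-\varepsilon/4)^r\le\delta/4$, and the same holds on the right. Each query to $Q_{|W}$ is answered by one query to $Q$, with its interval restricted to $W$. ∎

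## C Lower Bound for Mass Estimation: Theorem 3

We encode the bias of a coin in the size of a random support. We then show that each query can be simulated with $O(k)$ tosses of that coin. The support is a fractal percolation set, and the simulation uses the path-planting idea of size-biased trees [LPP95]. A reduction to coins also underlies the prefix lower bound of [Ada25].

### C.1 The Hard Distributions

Set

$$\Lambda=\varepsilon^{-1}\log n,\qquad B=\lceil\Lambda^{10}\rceil,\qquad d=\lfloor\log_Bn\rfloor,\qquad\eta=\Lambda^{-4}.$$

Our assumptions give $d\ge1$ and $d=\Omega(\log n/\log\Lambda)$. Suppose the algorithm makes $s$ queries. We must show $ks=\Omega(d^2/\varepsilon^2)$. Since $d/\varepsilon\le\Lambda$, we may assume $ks\le\Lambda^2$.

Identify $[B^d]$, in order, with the leaves of the complete $B$-ary tree of depth $d$. Identify each node with its interval of leaves. Let $\rho$ be one of

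$$\rho_0=\tfrac12,\qquad\rho_1=\tfrac12(1+4\varepsilon/d)\le0.7,$$

and put $K=\rho B$.

A *configuration* $\omega$ assigns each node a bit, *retained* or *deleted*. The root is retained, and every other node is retained independently with probability $\rho$. A node is *alive* if it and all its ancestors are retained. Let $A(\omega)$ be the set of alive leaves, and let $P$ be uniform on $A(\omega)$. The oracle returns $\bot$ on sets disjoint from $A(\omega)$.

Call $\omega$ *regular* if every internal node has between $(1-\eta)K$ and $(1+\eta)K$ retained children. By Hoeffding's inequality and a union bound,

$$\Pr[\text{some node's count differs from }K\text{ by more than }\eta K/2]\le2ne^{-\Lambda^2/8}=O(\Lambda^{-3}).\tag{6}$$

In a regular configuration, $|A(\omega)|$ lies between $(1-\eta)^dK^d$ and $(1+\eta)^dK^d$. We have $d\eta\le\varepsilon\Lambda^{-3}$ and $(\rho_1/\rho_0)^d\ge1+4\varepsilon$. For large $n$, a $(1\pm\varepsilon)$-estimate of $1/|A(\omega)|$ therefore determines $\rho$. So the algorithm identifies either value of $\rho$ with probability at least $2/3-o(1)$.

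### C.2 Simulating the Oracle

The simulator does not know $\rho$, but has a coin with that bias. It holds a random configuration whose bits it reads on demand, and each first reading costs one toss. It may also overwrite unread bits. A node is *known* once its bit has been read or overwritten. Conditional on the simulator's history, the unknown bits remain independent with bias $\rho$.

Consider a query $S$, intersected with $[B^d]$. A *boundary node* is a node that meets both $S$ and its complement. The boundary nodes lie on at most $2k$ root-to-leaf paths. A *candidate* is a node contained in $S$ that is either the root or a child of an alive boundary node. Candidates are disjoint, and every leaf of $A(\omega)\cap S$ lies under a retained candidate.

The simulator answers as follows.

1. Going down from the root, read every boundary node whose parent is alive. This determines the candidates.
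2. Read candidates in order of increasing depth until a retained one is found. Let $\ell$ be its depth. If there is none, answer $\bot$.
3. Among the candidates of depth $\ell$ or $\ell+1$ not known to be deleted, propose one with probability proportional to its number of leaves, and read it. Accept a retained proposal of depth $\ell+1$. Accept a retained proposal of depth $\ell$ with probability $\rho$, using one further toss. Repeat until some node $v$ is accepted.
4. Choose a uniform leaf $z$ under $v$. If a node strictly below $v$ on the path to $z$ is known, *fail*. Otherwise overwrite all these nodes as retained, and answer $z$.

On each boundary path, Step 1 stops at the first deleted node, so it uses at most $8k$ tosses in expectation. Step 2 uses at most $2$. Each repetition in Step 3 uses at most two tosses and accepts with probability at least $\rho^2\ge1/4$. A query thus costs at most $8k+10\le18k$ tosses in expectation.

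**Claim 10.** *For either value of $\rho$, the simulated and true transcripts are within total variation distance $O(1/\Lambda)$.*

*Proof.* Fix the history before a query $S$, and let $\nu$ be the conditional law of the configuration. We compare the joint law of the resulting configuration and the answer under the true oracle and under the simulator.

*The true law.* For $z\in A(\omega)\cap S$, the true oracle gives $(\omega,z)$ probability $\nu(\omega)/|A(\omega)\cap S|$.

*The simulated law.* Write $h(v)=d-\mathrm{depth}(v)$. Let $Z(\omega)$ be the sum of $K^{h(v)}$ over the retained candidates of depths $\ell$ and $\ell+1$. In each repetition of Step 3, a retained candidate of depth $\ell$ is $\rho B=K$ times as likely to be proposed and accepted as one of depth $\ell+1$. Given the configuration, Step 3 therefore selects $v$ with probability $K^{h(v)}/Z(\omega)$.

Consider a possible outcome $(\omega,z)$ without failure, and let $v$ be the candidate containing $z$. The $h=h(v)$ overwritten bits were unknown, and they play no part in Steps 1–3. Summing over their previous values, this outcome has probability

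$$\frac{\nu(\omega)}{\rho^h}\cdot\frac{K^h}{Z(\omega)}\cdot\frac1{B^h}=\frac{\nu(\omega)}{Z(\omega)}.$$

A possible simulated outcome $(\omega,\bot)$ has probability $\nu(\omega)$ under both laws.

*Comparison.* There are at most $2kB$ candidates at each depth, and $Z(\omega)\ge K^{d-\ell}$. The candidates deeper than $\ell+1$ therefore have total weight at most

$$2kB\sum_{j\ge2}K^{d-\ell-j}\le\frac{16k}{B}Z(\omega).$$

For regular $\omega$, it follows that

$$|A(\omega)\cap S|\le(1+\eta)^d(1+16k/B)\,Z(\omega).$$

So every regular simulated outcome without failure has true probability at least $1-d\eta-16k/B$ times its simulated probability. The distance between the two joint laws is at most

$$d\eta+16k/B+\Pr[\text{failure}]+\Pr[\text{the simulated configuration is not regular}].\tag{7}$$

Now average (7) over the history. The expected number of known nodes is at most $(18k+d)s=O(\Lambda^3)$. Each known node strictly below $v$ lies on the path in Step 4 with probability at most $1/B$. Hence failure has probability $O(\Lambda^{-7})$.

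Over all queries, overwriting adds at most $s\le\eta K/2$ retained children to any node. By (6), the configuration is therefore regular except with probability $O(\Lambda^{-3})$. The average of (7) is thus $O(\Lambda^{-3})$.

Finally, let $H_i$ be the experiment in which the simulator answers the first $i$ queries and the true oracle of the resulting configuration answers the rest. A failure ends the experiment. Given the earlier history, everything after query $i$ depends only on the configuration and the $i$-th answer. Hence the transcripts of $H_{i-1}$ and $H_i$ are $O(\Lambda^{-3})$-close. Summing over $i\le s\le\Lambda^2$ proves the claim. ∎

### C.3 Completing the Proof

*Proof of Theorem 3.* Run the algorithm against the simulator, and stop if more than $360ks$ tosses are needed. By Claim 10 and Markov's inequality, this identifies either value of $\rho$ with probability at least $2/3-1/20-o(1)\ge0.6$. The two laws of $360ks$ independent tosses must therefore be at total variation distance at least $0.2$.

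The Kullback–Leibler divergence of a toss with bias $\rho_1$ from one with bias $\rho_0$ is at most their $\chi^2$-divergence, which is $(4\varepsilon/d)^2$. Pinsker's inequality gives

$$0.2^2\le\tfrac12\cdot360ks\cdot\frac{16\varepsilon^2}{d^2}.$$

Hence $ks=\Omega(d^2/\varepsilon^2)$. Substituting $d=\Omega(\log n/\log(\varepsilon^{-1}\log n))$ proves the theorem. ∎
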